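# Covariate effects in level set Cox processes with a confounded partition

Claude

*Autonomous unpublished manuscript*

## Abstract

A level set Cox process divides a window into $K$ unobserved classes, each with its own log-linear regression and Gaussian field. We ask whether the regression coefficients can be recovered from one point pattern when the partition has no parametric model and may depend on the covariates in any way. We assume that $K$ is known, that the covariates are gridded and continuously distributed, and that the partition is independent of the class fields and gives each class a positive share.

For a planar window of area $n$ with boundary length at most $n/\ell$, where $\ell$ is known and bounded, the minimax error has order
$$\min\{1,(n\ell^{4K-4})^{-1/(2K)}\}.$$
This holds for Poisson classes. It still holds when Gaussian fields with unknown Lipschitz covariances are admitted, provided that their range is short relative to $\ell$, the slope vectors are distinct, and none is the midpoint of two others. For fixed $\ell$, an additional cone condition on the classes gives the rate $n^{-1/2}$ for the slopes. Without the range and slope conditions, integrable covariances still allow a slower polynomial rate. For one log-Gaussian class beside an empty class, the optimal rate for the slopes at fixed $\ell$ is $n^{-1/4}$ for every integrable covariance, and a Poisson regression of pair counts attains it.

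## 1 Introduction

Cox processes are often fitted to mapped point patterns in order to learn how abundance responds to the environment. The usual choice is the log-Gaussian Cox process (Møller et al., 1998). Hildeman et al. (2017) pointed out that its estimates can mislead. In their example, a tree species on Barro Colorado Island is almost absent from an area believed to be a swamp. The swamp has not been mapped, so any covariate associated with it may absorb its effect. They introduced the level set Cox process, in which a thresholded Gaussian field assigns locations to classes with separate log-Gaussian intensities.

The example raises a question that the model does not settle. A swamp confounds because its position depends on soil and topography, whereas the fitted level set field contains no covariates. Covariates can be added, as Hildeman et al. suggest, but the conclusions then rest on a regression for a map that nobody has seen. Can the effects within the classes be learned without a model for the partition, and how accurately?

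We treat the partition as an unknown nuisance parameter, constrained only in its class areas and the roughness of its boundaries. Suppose that a planar window of area $n$ contains boundaries of total length at most $n/\ell$, so that $\ell$ is a typical patch width. Under the assumptions of Section 2.1, we obtain four results.

1. The minimax error is $\min\{1,(n\ell^{4K-4})^{-1/(2K)}\}$, up to constants. The upper bound covers Poisson classes, and also short-range Gaussian fields under a condition on the slopes. The lower bound already holds for Poisson classes.
2. With no restriction on slopes or range, the error for fixed $\ell$ is $O(n^{-1/(8K-4)})$. This includes Matérn fields of smoothness at least $1/2$. The rate $n^{-1/(2K)}$ is recovered unless the limiting class proportions satisfy an explicit linear identity.
3. In the setting of the first result, with $\ell$ fixed, a cone condition on the classes gives the parametric rate for the slopes.
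4. With one log-Gaussian class and a swamp of known intensity, the rate is $\min\{1,(n\ell^2)^{-1/4}\}$, with no range condition. If the swamp is not empty, we require a nonzero slope vector.

The approach rests on one identity. At each location, the moments of the intensity of orders $0,\dots,K$ form one of $K$ possible vectors, so a certain determinant vanishes whatever the class. Estimating this determinant takes $K$ points that are very close together. A further $K-1$ points, which need only lie in the same patch, tell the classes apart. The lower bound shows that both groups of points are needed.

Level set models with constant class intensities were studied by Myllymäki and Penttinen (2010) and Gonçalves and Dias (2020). Like Hildeman et al., they develop Bayesian computation under a specified law for the partition. Positive results on spatial confounding usually need covariate variation at a finer scale than the confounder (Paciorek, 2010; Gilbert et al., 2025). Huang (2026) gives minimax rates in a spectral regression model, and Pan (2026) studies partial identification for additive Poisson intensities. Here the covariates may vary arbitrarily slowly, and the confounder may be a function of them.

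Several of our tools come from mixture models. Huang and Yao (2012) allow covariate-dependent weights for independent responses, and Hu (2008) identifies latent classes through instruments. Moment determinants appear in Lindsay (1989), and lower bounds by moment matching in Wu and Yang (2020). Our estimators are generalized moment estimators (Hansen, 1982). The new difficulty is that no two points are known to belong to the same class.

Section 2 sets out the model. Section 3 gives the estimators and their rates, Section 4 treats the rainforest model, and Section 5 lists limitations. Supporting results and all proofs are in two appendices.

## 2 The model and its properties

### 2.1 Level set Cox process with a confounded partition

Let $W=[0,n^{1/d})^d$ consist of $n$ unit pixels. The covariates form a known deterministic row vector $B(s)\in[-1,1]^p$. The partition is a deterministic measurable map $z:W\to\{1,\dots,K\}$, with $K\ge2$ and classes $D_k=\{z=k\}$. Random partitions independent of the class fields are handled by conditioning. We observe one Cox process $Y$ on $W$ with
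$$\log\lambda(s)=\alpha_k+B(s)\beta_k+X_k(s),\qquad s\in D_k.\tag{1}$$
The $X_k$ are independent, centered, stationary and measurable Gaussian fields, with unknown covariances $r_k$ and variances $\tau_k=r_k(0)\ge0$.

Fix $\gamma\in(0,1]$ and positive constants $\eta,A,\bar\ell$. The scale $\ell\in(0,\bar\ell]$ may depend on $n$.

**Assumption 1.** $B$ is constant on pixels. The empirical distribution of its $n$ values converges weakly to an absolutely continuous law $F$. The case $p=0$ is allowed.

**Assumption 2.** $|D_k|\ge\eta n$ for each $k$, and for all $u\in\mathbb R^d$,
$$|\{s:\ s,s+u\in W,\ z(s)\ne z(s+u)\}|\le n(|u|/\ell)^\gamma.\tag{2}$$

**Assumption 3.** For each $k$, $\int|r_k|\le A$ and $r_k(0)-r_k(u)\le A(|u|/\ell)^\gamma$.

Write $\theta_k=(\alpha_k,\beta_k,\tau_k)$. The parameter $\theta=(\theta_1,\dots,\theta_K)$ lies in a known compact set $\Theta$ whose elements have pairwise distinct components. Class names are arbitrary, so errors are measured by
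$$\operatorname{dist}(\theta,\theta')=\min_{\text{permutations }\varpi}\ \max_k|\theta_k-\theta'_{\varpi(k)}|.$$
Two kinds of parameter set are of special interest.

- **Type P:** all variances are zero throughout $\Theta$.
- **Type G:** throughout $\Theta$, the vectors $\beta_k$ are distinct and none is the midpoint of two others.

All bounds are asserted for $n\ge n_0$. The number $n_0$ and the constants $c,C$ may depend on the fixed quantities, on $\Theta$ and on the covariate sequence. They do not depend on $n,\ell,z,\theta$ or the $r_k$.

### 2.2 Model examples

Type P gives a separate Poisson regression in each class. With $p=0$ it gives a piecewise constant intensity. For $K=2$, type G only requires $\beta_1\ne\beta_2$. Any Matérn covariance of smoothness at least $1/2$ satisfies Assumption 3 for some $A$. A partition whose boundaries have total surface measure at most $n/\ell$ satisfies (2) with $\gamma=1$.

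To see the effect of confounding, take an empty swamp and any $\zeta\in\mathbb R^p$. In each pixel, let the forest occupy a slab of width $\exp(B\zeta-\|\zeta\|_1)$. The boundary has measure $O(n)$, and the expected pixel counts are exactly log-linear with slope $\beta_1+\zeta$. The usual first-order estimating equation (Waagepetersen, 2007) is then unbiased at the wrong slope.

### 2.3 Model properties

Gaussian level set partitions obey (2) with high probability for small $\ell$, however their mean depends on the covariates.

**Proposition 1.** *Let $X_0$ be a measurable Gaussian field with standard normal marginals and $\|X_0(s)-X_0(t)\|_{L^2}\le L|s-t|^{\gamma'}$. Let $\mu_0$ be any function that is constant on pixels, and obtain $z$ by cutting $X_0+\mu_0$ at $K-1$ thresholds. If $\gamma<\gamma'\le1$ or $\gamma=\gamma'=1$, then (2) holds with probability at least $1-C\ell^\gamma$.*

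Conversely, if $X_0$ is continuous and $\mu_0$ is unrestricted, every partition $z$ arises with probability near one. It suffices to take $\mu_0=Mz$ and thresholds $M(k+1/2)$ with $M$ large.

For $\vartheta=(\alpha,\beta,\tau)$, put
$$v_j(b;\vartheta)=\exp\{j(\alpha+b\beta)+j^2\tau/2\},\qquad v=(v_0,\dots,v_K)^\top .$$
Let $V(b;\theta)$ be the matrix with columns $v(b;\theta_1),\dots,v(b;\theta_K)$. Since $\mathbb E\lambda(s)^j=v_j(B(s);\theta_{z(s)})$, every partition satisfies
$$\det\big[(\mathbb E\lambda(s)^j)_{j=0}^K,\ V(B(s);\theta)\big]=0\qquad\text{for all }s\in W.\tag{3}$$
For a direction $\dot\theta$, let $\dot v_k(b)$ be the derivative of $v(b;\theta_k)$ along $\dot\theta_k$. The sensitivity of (3) to class $k$ is
$$\dot\Delta_k(b)=\det[\dot v_k(b),V(b;\theta)].$$

## 3 Inference

All rates have the form $R_q(N)=\min\{1,N^{-\gamma/(2\gamma+dq)}\}$.

Given $\varepsilon\in(0,1]$, let $H$ be the largest power of two not exceeding $\min(1,\varepsilon\ell)$. In a result with rate $R$, let $h$ be the largest power of two not exceeding $HR^{1/\gamma}$. We take $\varepsilon=1$ unless stated otherwise. Divide $W$ into *blocks* of side $H$, and these into *cells* of side $h$.

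Let $w$ be the smallest multiple of $H$ with $w\ge2\varepsilon\ell$. For a cell $Q$ in a block $U$, let $U_i=U+iwe_1$ for $1\le i<K$, and set
$$y_j(Q)=h^{-dj}\,(Y(Q))_j,\qquad x_i(Q)=H^{-d}Y(U_i).$$
Here $(\cdot)_j$ is the falling factorial, and we write $y=(y_0,\dots,y_K)^\top$. The vector $\mathbf b(Q)$ collects the covariate values on $Q,U_1,\dots,U_{K-1}$. Averages run over the cells for which all blocks used lie in $W$.

For test functions of $p'$ coordinates, $\mathcal G$ denotes the unit ball of $C^{p'+1}([-2,2]^{p'})$.

### 3.1 The optimal rate

Let $\hat\theta$ minimize over $\Theta$ the criterion
$$T(\theta')=\max_{I\subset\{1,\dots,K-1\}}\ \sup_{g\in\mathcal G}\Big|\operatorname*{avg}_Q\ g(\mathbf b(Q))\,\det[y(Q),V(B(Q);\theta')]\prod_{i\in I}x_i(Q)\Big|.$$
The counts $x_i$ serve as instruments. They are independent of $y$ when
$$r_k(u)=0\quad\text{for }|u|\ge\varepsilon\ell\text{ and all }k.\tag{4}$$
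This is automatic for type P.

**Theorem 1.** *Let $R=R_{K-1}(n\ell^{2d(K-1)})$, and let Assumption 1 hold.*

*(a) Let $\Theta$ be of type P or G. There is $\varepsilon>0$, independent of $A$, such that Assumptions 2 and 3 and condition (4) imply*
$$\mathbb E\operatorname{dist}(\hat\theta,\theta)\le CR.$$

*(b) Let $\theta^*$ have zero variances and $K$ distinct class intensities at every $b\in[-1,1]^p$. Suppose that $\Theta$ contains all zero-variance parameters near $\theta^*$, and that $\eta$ is small enough in terms of $\theta^*$. Let $\Psi(\theta)$ be any one coordinate of $K^{-1}\sum_k(\alpha_k,\beta_k)$. Then every estimator satisfies*
$$\sup\mathbb E|\hat\Psi-\Psi(\theta)|\ge cR,$$
*where the supremum is over these parameters and all partitions satisfying Assumption 2.*

When both parts apply, uniformly consistent estimation is possible if and only if $n\ell^{2d(K-1)}\to\infty$. This quantity is the order of the expected number of groups of $2K-1$ points within distance $\ell$ of each other. The patches may therefore be so small that almost all of them contain no point.

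### 3.2 Fields of unbounded range

Without (4), we replace the instruments by higher moments. For measures $\nu=(\nu_1,\dots,\nu_K)$ on $[-1,1]^p$ with combined mass one, define
$$M_j(g;\theta,\nu)=\sum_k\int g(b)v_j(b;\theta_k)\,\nu_k(db),\qquad \hat M_j(g)=\operatorname*{avg}_Q g(B(Q))y_j(Q).$$
Write $\|M\|=\max_{0\le j\le4K-2}\sup_{g\in\mathcal G}|M_j(g)|$, and let $(\tilde\theta,\tilde\nu)$ minimize $\|\hat M-M(\cdot;\theta,\nu)\|$.

Let $T_\emptyset$ be the version of $T$ with $I=\emptyset$ and with $g$ depending only on $B(Q)$. Let $\check\theta$ minimize $T_\emptyset$ among the parameters within distance $1/\log n$ of $\tilde\theta$.

**Theorem 2.** *Let Assumptions 1–3 hold, with no restriction on the type of $\Theta$.*

*(a) We have $\mathbb E\operatorname{dist}(\tilde\theta,\theta)\le CR_{4K-3}(n\ell^{d(4K-3)})$.*

*(b) Fix $\ell$ and $\theta$. Suppose that the law of $(B(s),z(s))$, for $s$ uniform on $W$, converges weakly to $\pi_k(b)F(db)$. Suppose also that no $\dot\theta\neq0$ satisfies*
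$$\sum_k\pi_k(b)\dot\Delta_k(b)=0\quad\text{for $F$-almost every }b.\tag{5}$$
*Then $\operatorname{dist}(\check\theta,\theta)=O_P(R_{K-1}(n))$.*

For type G, Lemma 3 excludes (5) whenever $F(\pi_k=1)>0$ for each $k$. This covers complete confounding, where the limiting class is a function of the covariates.

### 3.3 Partitions without thin parts

The lower bound in Theorem 1 uses many tiny inclusions of one class in another. Excluding such features changes the rate. Fix an angle $\omega>0$. We say that $z$ satisfies the *cone condition* if almost every $s\in W$ is the vertex of an open cone, of length $\ell$ and half-angle $\omega$, whose intersection with $W$ lies in $D_{z(s)}$.

**Theorem 3.** *Fix $\ell$, and let $\Theta$ be of type P or G. There are $\varepsilon>0$ and an estimator of $(\alpha_k+\tau_k/2,\beta_k)_{k\le K}$ whose error, up to relabeling, is $O_P(n^{-1/2})$. This holds uniformly under Assumptions 1–3, condition (4) and the cone condition.*

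## 4 Application

Hildeman et al. fitted a Matérn log-Gaussian class for the forest and a fixed constant intensity for the swamp. Their data have 2461 trees on 1800 pixels, in line with our scaling of a bounded mean count per pixel.

Accordingly, let $K=2$ and let class 2 have a known intensity $\lambda_{\rm sw}\ge0$. Write $(\alpha,\beta,\tau)$ and $r$ for the parameters and covariance of class 1. We drop the lower bound on $|D_2|$, so the swamp may be absent, and we take $\eta\le1/2$.

If $\lambda_{\rm sw}=0$, let $(\hat a,\hat\beta)$ maximize the concave function
$$\operatorname*{avg}_Q\big\{y_2(Q)\,(a+B(Q)\beta')-y_1(Q)\,e^{a+B(Q)\beta'}\big\}\tag{6}$$
over a sufficiently large fixed ball. This is a Poisson regression of pair counts, with exposure proportional to the point counts. It works because the immediate surroundings of a tree are probably forest. The criterion is related to the Palm likelihood (Tanaka et al., 2008) and to regression for zero-truncated counts (Böhning and van der Heijden, 2009).

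**Theorem 4.** *In this setting, let Assumptions 1–3 hold and put $R=R_1(n\ell^d)$.*

*(a) If $\lambda_{\rm sw}=0$, then $\mathbb E|\hat\beta-\beta|\le CR$, and the second inequality of Assumption 3 is not needed. Every estimator of a coordinate of $\beta$ has maximal risk at least $cR$ over the partitions and any fixed open set of slopes. This lower bound holds for each fixed $\alpha$ and $r$, even when they are known.*

*(b) If $\lambda_{\rm sw}>0$ and $\beta\ne0$ throughout $\Theta$, the minimizer of $T_\emptyset$ estimates $(\alpha,\beta,\tau)$ with expected error at most $CR$. This order is optimal if $\Theta$ contains all $(\alpha,\beta,0)$ near a point with $e^{\alpha+b\beta}>\lambda_{\rm sw}$ on $[-1,1]^p$.*

In the plane, with $\gamma=1$ and $\ell$ fixed, the rate is $n^{-1/4}$. Halving the worst-case error takes a plot sixteen times as large.

## 5 Discussion

Under our assumptions, covariate effects can be estimated without modeling the position of an unmapped habitat. The accuracy is governed by the number of classes and the geometry of their boundaries. Identification relies on the log-linear form within classes. It does not protect against dependence of the class fields on the covariates or on the partition.

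We have not determined the minimax rate for general $K$ with fields of unbounded range. In the plane, with $\gamma=1$ and $\ell$ fixed, Theorems 1(b) and 2(a) place its exponent between $1/(8K-4)$ and $1/(2K)$. The lower bound in Theorem 1 uses zero variances, so it does not exclude faster rates when the variances are bounded away from zero.

The estimators use $K$, $\ell$ and $\gamma$, and the constant $\varepsilon$ comes from a compactness argument. Apart from (6), they are designed for proofs rather than computation. It remains open whether a Bayesian level set fit with a flexible mean $\mu_0$ attains these rates.

## References

Böhning, D. and van der Heijden, P. G. M. (2009). A covariate adjustment for zero-truncated approaches to estimating the size of hidden and elusive populations. *Ann. Appl. Stat.* 3.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* 112.

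Gonçalves, F. B. and Dias, B. C. C. (2020). Exact Bayesian inference for level-set Cox processes with piecewise constant intensity function. arXiv:2012.05764.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.

Hildeman, A., Bolin, D., Wallin, J. and Illian, J. B. (2017). Level set Cox processes. arXiv:1708.06982.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *J. Econometrics* 144.

Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *J. Amer. Statist. Assoc.* 107.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

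Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM STOC.*

Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* 25.

Myllymäki, M. and Penttinen, A. (2010). Bayesian inference for Gaussian excursion set generated Cox processes with set-marking. *Stat. Comput.* 20.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Pan, S. (2026). Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994.

Tanaka, U., Ogata, Y. and Stoyan, D. (2008). Parameter estimation and model selection for Neyman–Scott point processes. *Biom. J.* 50.

Waagepetersen, R. P. (2007). An estimating function approach to inference for inhomogeneous Neyman–Scott processes. *Biometrics* 63.

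Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## Appendix A: Theoretical results

Choose a cell $Q$ uniformly among those in the average. Then choose independent uniform points $s\in Q$ and $t_i\in U_i$. We write $\mathsf P$ and $\mathsf E$ for this auxiliary sampling. For large $n$ the cells cover a volume of at least $(1-\eta/2)n$, so each sampled point has density at most $2/n$.

**Lemma 1.** *Fix $j\ge0$ and $I$, and put $\Sigma=(nh^{d(j-1)_+}H^{d|I|})^{-1}$.*

*(i) If $\int|r_k|\le A$ for all $k$, then $\operatorname{avg}_Qa_Qy_j\prod_{i\in I}x_i$ has variance at most $C\Sigma$ for any deterministic complex weights with $|a_Q|\le1$.*

*(ii) Suppose that (2) and Assumption 3 hold, and that either $I=\emptyset$ or (4) holds. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\operatorname*{avg}_Qg(\mathbf b)y_j\prod_{i\in I}x_i-\mathsf E\Big[g(\mathbf b)v_j(B(s);\theta_{z(s)})\prod_{i\in I}v_1(B(t_i);\theta_{z(t_i)})\Big]\Big|\le C\{(h/\ell)^\gamma+\Sigma^{1/2}\}.$$

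**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal F$ be a family of entire functions on $\mathbb C^p$, uniformly bounded on compact sets, with $\inf_{f\in\mathcal F}\max_{[-1,1]^p}|f|>0$. For each $\eta'>0$ there is $\kappa>0$ such that, for large $n$, every $f\in\mathcal F$ satisfies $|f(B)|>\kappa$ on all but $\eta'n$ pixels.*

The next lemma shows that (3), imposed in each class separately, determines the parameter. Write $\Delta_k(b)=\det[v(b;\theta_k),V(b;\theta')]$.

**Lemma 3.** *Let $\Theta$ be of type P or G, and let $\theta,\theta'\in\Theta$.*

*(i) If $\Delta_k\equiv0$ for all $k$, then $\operatorname{dist}(\theta,\theta')=0$.*

*(ii) If $\dot\theta_k\ne0$, with $\dot\tau_k=0$ for type P, then $\dot\Delta_k\not\equiv0$.*

*(iii) We have $\max_k\max_{[-1,1]^p}|\Delta_k|\ge c\operatorname{dist}(\theta,\theta')$.*

**Lemma 4.** *Let $f(x)=\sum_kq_k(x)e^{a_kx+c_kx^2}$, with distinct real pairs $(a_k,c_k)$. Suppose that there are at most $2K$ terms with constant $q_k$, or at most $K$ terms with polynomials $q_k$ of degree at most two. If $f$ has $4K-1$ distinct real zeros, then all $q_k$ vanish.*

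The last lemma is a Poisson version of the second-moment method for mixtures (Ingster and Suslina, 2003).

**Lemma 5.** *Consider two Cox processes on a bounded set $U$, with intensities $\lambda,\lambda'$ taking values in $[a,a']\subset(0,\infty)$. The $\chi^2$-divergence between their laws is at most*
$$e^{a'|U|}\sum_{m\ge1}\frac1{m!\,a^m}\int_{U^m}\Big\{\mathbb E\prod_{i=1}^m(\lambda(s_i)-a)-\mathbb E\prod_{i=1}^m(\lambda'(s_i)-a)\Big\}^2ds.$$

## Appendix B: Proofs

**Proof of Proposition 1.** Let $s,t$ lie in one pixel. The mean and the difference of $X_0(s)$ and $X_0(t)$ are independent. A given threshold separates the two values only if their mean lies in an interval of length $|X_0(s)-X_0(t)|$. The mean has a bounded density when $|s-t|$ is small, so $\mathbb P(z(s)\ne z(t))\le C|s-t|^{\gamma'}$.

Let $\Omega(u)$ be the left side of (2). Including the pairs in different pixels gives $\mathbb E\Omega(u)\le Cn\min(1,|u|^{\gamma'})$. The function $\Omega$ is even, continuous at zero, subadditive along each coordinate half-axis, and bounded by $\sum_i\Omega(u_ie_i)$. Binary expansion therefore gives
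$$\Omega(u)\le CS|u|^\gamma,\qquad S=\sum_{i=1}^d\sup_{j\in\mathbb Z}2^{j\gamma}\Omega(2^{-j}e_i).$$
If $\gamma<\gamma'$, summing over $j$ shows that $\mathbb ES\le Cn$. If $\gamma=\gamma'=1$, the terms increase with $j$, and monotone convergence gives the same bound. Markov's inequality completes the proof. ∎

We will repeatedly use the following consequence of (2). Choose a grid cube of side $a$ uniformly from a family covering at least half of $W$. Let $s$ be uniform in it, and let $t$ be independently uniform in its translate by $u_0$, assumed to lie in $W$. Integrating (2) over $u\in u_0+[-a,a]^d$ gives
$$\mathsf P(z(s)\ne z(t))\le2^{d+1}\{(|u_0|+\sqrt d\,a)/\ell\}^\gamma.\tag{7}$$

**Proof of Lemma 1.** (i) Write $\Lambda(E)=\int_E\lambda$. By Minkowski's inequality, each $L^q$ norm of $\Lambda(E)$ is $O(|E|)$. For $j\ge1$, put
$$\Xi_U=\sum_{Q\subset U}a_Q(Y(Q))_j\prod_{i\in I}Y(U_i).$$
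The Poisson moment formulas give
$$\mathbb E(|\Xi_U|^2\mid\lambda)\le\Big\{\Big(\sum_{Q\subset U}\Lambda(Q)^j\Big)^2+C\sum_{Q\subset U}\sum_{m=j}^{2j-1}\Lambda(Q)^m\Big\}\prod_{i\in I}\{\Lambda(U_i)+\Lambda(U_i)^2\}.$$
By Hölder's inequality, $\mathbb E|\Xi_U|^2\le CH^dh^{d(j-1)}H^{d|I|}$.

Given $\lambda$, each $\Xi_U$ is correlated with at most $2K-1$ of these variables. There are at most $nH^{-d}$ blocks. The statistic is $\sum_U\Xi_U$ times a factor of at most $2n^{-1}h^{-d(j-1)}H^{-d|I|}$. Its expected conditional variance is therefore at most $C\Sigma$. For $j=0$, the statistic is an average over blocks of terms with second moment $O(H^{-d|I|})$, and the same bound follows.

The conditional mean is $\mathsf E[a_Q\prod_{u\in\mathbf s}\lambda(u)]$. Here $\mathbf s$ consists of $j$ independent uniform points $s_1,\dots,s_j$ in $Q$ and the points $t_i$, $i\in I$. By the lognormal moment formula, two such products have covariance at most
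$$C\sum_k\sum_{u\in\mathbf s,\,u'\in\mathbf s'}|r_k(u-u')|$$
in absolute value. Each point has density at most $2/n$, so the conditional mean has variance at most $C/n\le C\Sigma$.

(ii) Multiply $g$ by a fixed smooth cutoff, equal to one on $[-1,1]^{p'}$ and supported in $(-2,2)^{p'}$, and expand in a Fourier series. The coefficients are dominated by one summable sequence, uniformly over $\mathcal G$. Applying (i) to each frequency bounds the expected supremum of the centered statistic by $C\Sigma^{1/2}$.

Under (4) the blocks $U,U_1,\dots,U_{K-1}$ carry independent data, so the expectation factorizes. The mean of $x_i$ is the average of $v_1(B(t);\theta_{z(t)})$ over $t\in U_i$. By (7), the points $s_1,\dots,s_j$ all have label $z(s)$, except with probability $C(h/\ell)^\gamma$. When they do, Assumption 3 gives
$$\Big|\mathbb E\prod_{m=1}^j\lambda(s_m)-v_j(B(s);\theta_{z(s)})\Big|\le C(h/\ell)^\gamma.$$
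All these moments are bounded, so the bias is $O((h/\ell)^\gamma)$. ∎

**Proof of Lemma 2.** Otherwise there are $n_i\to\infty$, $\kappa_i\to0$ and $f_i\in\mathcal F$ with $|f_i(B)|\le\kappa_i$ on more than $\eta'n_i$ pixels. By Montel's theorem, a subsequence converges locally uniformly to an entire function $f\not\equiv0$. The portmanteau theorem gives $F(|f|\le t)\ge\eta'$ for every $t>0$. This is impossible, because the real zero set of $f$ is Lebesgue null. The case $p=0$ is immediate. ∎

**Proof of Lemma 3.** For type P, write $\lambda_k=e^{\alpha_k+b\beta_k}$. The Vandermonde formula gives
$$\Delta_k=\pm\prod_l(\lambda_k-\lambda'_l)\prod_{l<m}(\lambda'_l-\lambda'_m),\qquad \dot\Delta_k=\pm(\dot\alpha_k+b\dot\beta_k)\lambda_k\prod_{l\ne k}(\lambda_k-\lambda_l)\prod_{l<m}(\lambda_l-\lambda_m).$$
Parts (i) and (ii) follow by analyticity.

For type G, restrict to a line $b=xe$ and let $x\to\infty$. Suppose that $\beta_k$ differs from every $\beta'_l$. Choose $e$ so that these $K+1$ vectors have distinct projections. By the rearrangement inequality, one term in the expansion of $\Delta_k$ grows faster than all others, so $\Delta_k\not\equiv0$. In (i) we may therefore relabel so that $\beta'_l=\beta_l$ for all $l$.

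Choose $e$ so that the numbers $\sigma_l=e\beta_l$ are distinct and none is the midpoint of two others. In (ii), also require $e\dot\beta_k\ne0$ if $\dot\beta_k\ne0$, and put $\theta'=\theta$. Order the classes so that $\sigma_1<\dots<\sigma_K$. It remains to show that
$$\det\big[(u_jv_j(xe;\theta'_k))_{j=0}^K,\ V(xe;\theta')\big]\not\equiv0$$
in two cases:

- for (i), $u_j=\exp(a_0j+a_2j^2)$ with $(a_0,a_2)\ne0$;
- for (ii), $u_j=(a_0+a_1x)j+a_2j^2$ with $(a_0,a_1,a_2)\ne0$.

In either case, for $j\ne j'$, whether $u_j-u_{j'}$ vanishes identically depends only on $j+j'$. It does so for at most one value of this sum.

Expand the determinant by assigning two rows $j,j'$ to class $k$ and one row to each other class. Let $S_l$ be the sum of the row indices assigned to class $l$. The corresponding term is a nonzero constant times
$$(u_j-u_{j'})\exp\Big(x\sum_l\sigma_lS_l\Big).$$
Let $E_l\ge0$ be the excess of $S_1+\dots+S_l$ over its value in the increasing assignment, with $E_0=E_K=0$. Summation by parts shows that $\sum_l\sigma_lS_l$ falls short of its maximum by
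$$\sum_{l=1}^{K-1}(\sigma_{l+1}-\sigma_l)E_l.\tag{8}$$
Only the increasing assignment makes (8) zero. If its term is nonzero, it dominates.

Otherwise the nonzero terms are exactly those with a different value of $S_k$, that is, with $E_k\ne E_{k-1}$. The gaps adjacent to $\sigma_k$ are unequal, or there is only one of them. Among the nonzero terms, (8) is thus minimized only when $E_l=1$ at the smallest adjacent gap and all other excesses are zero. Exactly one assignment has these excesses. It is obtained from the increasing assignment by exchanging the last row of class $l$ with the first row of class $l+1$. Its term dominates, which proves (i) and (ii).

If (iii) fails, there are convergent sequences $\theta^i,\theta'^i$ at distances $\delta_i>0$ with $\Delta_k/\delta_i\to0$ on $[-1,1]^p$ for every $k$. By (i) and analyticity, $\delta_i\to0$. After relabeling and passing to a subsequence, $(\theta^i-\theta'^i)/\delta_i\to\dot\theta\ne0$. Since
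$$\Delta_k=\det[v(\cdot;\theta_k)-v(\cdot;\theta'_k),V(\cdot;\theta')],\tag{9}$$
we get $\Delta_k/\delta_i\to\dot\Delta_k$. This contradicts (ii). ∎

**Proof of Lemma 4.** We use the following result of Kalai et al. (2010): a nontrivial linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2(M-1)$ real zeros.

Suppose that some $q_k\neq0$. One term dominates as $x\to\infty$, so $f\not\equiv0$ and its zeros are isolated. Add a small multiple of $e^{a_1x+c_1x^2}$. This preserves the sign changes among the given zeros. With the right sign, it also splits at least half of the remaining zeros into two sign changes each. We obtain at least $4K-1$ sign changes, and these survive any sufficiently small locally uniform perturbation.

A term $(b_1x+b_2x^2)e^{ax+cx^2}$ is the limit, as $t\to0$, of
$$t^{-1}\{e^{(a+tb_1)x+(c+tb_2)x^2}-e^{ax+cx^2}\}.$$
We may therefore assume that there are at most $2K$ terms, with constant coefficients and, after a further perturbation, distinct $c_k$. Multiplying by $e^{-Cx^2}$ for large $C$ contradicts the quoted bound of $4K-2$ zeros. ∎

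**Proof of Lemma 5.** Let $\mathcal L_f$ be the density of a Poisson process of intensity $f$ with respect to one of constant intensity $a$. For $f,g$ with values in $[a,a']$, we have $\mathcal L_f\ge e^{-a'|U|}$ and
$$\mathbb E_a\mathcal L_f\mathcal L_g=\exp\Big\{a^{-1}\int_U(f-a)(g-a)\Big\}.$$
By the first fact, the divergence is at most $e^{a'|U|}$ times the squared $L^2$ distance between the two mixture densities. Expanding the exponential in the second identifies this squared distance with the stated series. ∎

In the upper bounds below we may assume $R<1$, since the parameter sets are bounded.

**Proof of Theorem 1(a).** Define the population criterion
$$T_0(\theta')=\max_I\sup_{g\in\mathcal G}\Big|\mathsf E\Big[g(\mathbf b)\Delta_{z(s)}(B(s))\prod_{i\in I}v_1(B(t_i);\theta_{z(t_i)})\Big]\Big|.$$
Then $T_0(\theta)=0$. The determinant in $T$ is linear in $y$, with cofactors that are smooth in the covariates uniformly over $\Theta$. Lemma 1 and $H\asymp\ell$ give
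$$\mathbb E\sup_\Theta|T-T_0|\le C\big\{(h/\ell)^\gamma+(n(hH)^{d(K-1)})^{-1/2}\big\}\le CR.$$
Since $T_0(\hat\theta)\le2\sup_\Theta|T-T_0|$, it suffices to prove that $T_0(\theta')\ge c\delta$ whenever $\delta=\operatorname{dist}(\theta,\theta')>0$.

Choose $k$ attaining the maximum in Lemma 3(iii), and list the other classes as $l_1,\dots,l_{K-1}$. Put
$$\phi=\Delta_k/\delta,\qquad\psi_i=v_1(\cdot;\theta_k)-v_1(\cdot;\theta_{l_i}).$$
By (9), all the functions $\Delta_l/\delta$ are uniformly bounded on compact subsets of $\mathbb C^p$, and hence so are their derivatives. The $\psi_i$ are nonzero for both types. By Lemma 3(iii) and compactness, Lemma 2 applies to the family of all possible $\phi$ and $\psi_i$. Let $\kappa$ correspond to $\eta'=\eta/(8K)$. Consider
$$J=\mathsf E\Big[\phi(B(s))\Delta_{z(s)}(B(s))\prod_{i<K}\psi_i(B(t_i))\big\{v_1(B(t_i);\theta_{z(t_i)})-v_1(B(t_i);\theta_{l_i})\big\}\Big].$$
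Expanding the product shows that $J\le CT_0(\theta')$.

The integrand is $O(\delta)$. By (7), replacing every $z(t_i)$ by $z(s)$ changes $J$ by at most $C_1\varepsilon^\gamma\delta$, where $C_1$ is independent of $\varepsilon$ and $A$. After the replacement, the $i$th brace vanishes when $z(s)=l_i$. What remains is
$$\delta\,\mathsf E\Big[\mathbf 1\{z(s)=k\}\,\phi(B(s))^2\prod_{i<K}\psi_i(B(t_i))^2\Big].$$
The event $z(s)=k$ has probability at least $\eta/2$. Each of the $K$ squared factors exceeds $\kappa^2$ except with probability $\eta/(4K)$. Therefore
$$J\ge\delta\,(\eta\kappa^{2K}/4-C_1\varepsilon^\gamma),$$
which is at least $c\delta$ for small $\varepsilon$. ∎

**Proof of Theorem 1(b).** Put $\delta=c_1R$, with $c_1$ a small constant. Obtain $\theta'$ from $\theta^*$ by adding $\delta$ to the chosen coordinate in every class. In a given pixel, the class intensities $\lambda_1<\dots<\lambda_K$ become $\lambda'_k=\rho\lambda_k$, where $|\log\rho|\le\delta$.

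*Step 1: matching moments in a pixel.* If $\rho\ne1$, the two sets of intensities interlace. The divided difference on these $2K$ nodes annihilates polynomials of degree at most $2K-2$. Its weights $1/\prod_{x'\ne x}(x-x')$ alternate in sign, and all have order $|\rho-1|^{-1}$.

Normalizing the positive and negative parts gives probability measures $\pi$ on $\{\lambda_k\}$ and $\pi'$ on $\{\lambda'_k\}$ with
$$\pi(x^j)=\pi'(x^j),\qquad0\le j\le2K-2,\tag{10}$$
where $\pi(f)=\int f\,d\pi$. All their weights are at least some $c_0>0$ depending only on $\theta^*$. If $\rho=1$, take both measures uniform.

Let $L_k$ be the Lagrange polynomials of degree $K-1$ for the nodes $\lambda_1,\dots,\lambda_K$, and let $\pi_k=\pi(\{\lambda_k\})$. With $\xi=C_0\delta$, define
$$f_k=\xi+(1-\xi)L_k/\pi_k,\qquad\nu_k=f_k\pi,\qquad\nu'_k=f_k\pi'.$$
Since $L_k(\lambda'_l)=\mathbf 1\{k=l\}+O(\delta)$, these measures are nonnegative when $C_0$ is large and $c_1$ is then taken small. By (10), both are probability measures, and their moments agree up to order $K-1$. Each puts mass $1-O(\delta)$ on its $k$th node.

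*Step 2: two random partitions.* For this proof, let $H$ be the smallest power of two with $H\ge2^{1/\gamma}\sqrt d\,\ell$. Let $h$ be the largest power of two not exceeding $\min(H,1)R^{1/\gamma}$. Thus $H\asymp\ell$ and $(h/\ell)^\gamma\asymp R$. Blocks are intersected with $W$.

Independently for each block, draw a dominant label $k$ with probability $\pi_k$. If $H>1$, use the measure $\pi$ of one fixed pixel in the block. This draw is the same under both hypotheses. Given $k$, label the cells of the block independently, using the pixel's $\nu_k$ under $\theta^*$ and its $\nu'_k$ under $\theta'$.

Let $Z$ be the total volume of the cells whose label differs from the dominant one. Then $\mathbb EZ\le C\delta n$. The left side of (2) is at most
$$n(\sqrt d|u|/H)^\gamma+2Z(\sqrt d|u|/h)^\gamma.\tag{11}$$
The first term is at most half of the permitted bound. By Markov's inequality, (2) holds for all $u$ with probability at least $15/16$ when $c_1$ is small.

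The volume with dominant label $k$ has mean at least $c_0n$ and variance at most $H^dn$. Hence, for $\eta\le c_0/4$, small $c_1$ and large $n$, Assumption 2 holds with probability at least $7/8$ under each hypothesis.

*Step 3: product densities.* Take $m$ points in one block, occupying distinct cells with multiplicities $m_0,m_1,\dots$. Their product density under $\theta^*$ is
$$\sum_k\pi_k\prod_i\nu_k(x^{m_i}),\tag{12}$$
where each $\nu_k$ belongs to the pixel of the cell concerned. Under $\theta'$, only $\nu_k$ is replaced by $\nu'_k$. The two values differ by at most $C^m\delta$. By Step 1, they agree if every $m_i\le K-1$.

If $H\le1$, they also agree whenever $m\le2K-2$. To see this, suppose that $m_0\ge K$. The other multiplicities sum to $m-m_0\le K-2$, so under either hypothesis their factors give
$$\prod_{i\ge1}\{(1-\xi)\lambda_k^{m_i}+\xi\pi(x^{m_i})\}=P(\lambda_k),$$
with $P$ a polynomial of degree $m-m_0$. Lagrange interpolation yields
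$$\sum_k\pi_kP(\lambda_k)f_k(x)=\xi\pi(P)+(1-\xi)P(x).$$
The two product densities are therefore the integrals of $x^{m_0}\{\xi\pi(P)+(1-\xi)P(x)\}$ against $\pi$ and $\pi'$. This polynomial has degree $m$, so they agree by (10).

*Step 4: testing.* Apply Lemma 5 to one block. Expand the products over subsets of the points. The $m$th integrand is at most $C^m\delta^2$, and it vanishes unless some cell contains at least $K$ points. If $H\le1$, it also vanishes unless $m\ge2K-1$. The remaining configurations have volume at most
$$\binom mKH^{d(m-K+1)}h^{d(K-1)}\le C^mH^{dK}h^{d(K-1)}.$$
For $H>1$ this inequality holds because $H$ is bounded.

Each block thus contributes a $\chi^2$-divergence of at most $C\delta^2H^{dK}h^{d(K-1)}$. The blocks are independent, so the Kullback–Leibler divergence between the two laws of $Y$ is at most
$$Cn\delta^2(hH)^{d(K-1)}\le Cc_1^2.$$
For small $c_1$, their total variation distance is at most $1/2$.

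The two values of $\Psi$ differ by $\delta$. Any estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one hypothesis. By Step 2, it does so with probability at least $1/8$ for some fixed partition satisfying Assumption 2. Its maximal risk is at least $\delta/16$. ∎

**Proof of Theorem 2.** (a) Let $\nu^z_k=n^{-1}\int_{D_k}\delta_{B(s)}\,ds$, where $\delta_b$ is a point mass. Lemma 1 bounds $\mathbb E\|\hat M-M(\cdot;\theta,\nu^z)\|$ by a constant times the claimed rate. It remains to show that, uniformly for large $n$,
$$\|M(\cdot;\theta,\nu^z)-M(\cdot;\theta',\nu')\|\ge c\operatorname{dist}(\theta,\theta').\tag{13}$$
Suppose not. Then there are $n_i\to\infty$ and convergent sequences $(\theta^i,\nu^i)\to(\theta,\nu)$ and $(\theta'^i,\nu'^i)\to(\theta',\nu')$ along which the left side is $o(\delta_i)$, where $\delta_i=\operatorname{dist}(\theta^i,\theta'^i)>0$.

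The limiting moment measures agree. Taking $j=0$ gives $\sum_k\nu_k=\sum_k\nu'_k=F$, so $\nu_k$ and $\nu_k'$ have densities $\pi_k$ and $\pi'_k$ with respect to $F$. For almost every $b$,
$$\sum_k\pi_k(b)v_j(b;\theta_k)=\sum_k\pi'_k(b)v_j(b;\theta'_k),\qquad0\le j\le4K-2.$$
Distinct class parameters give distinct pairs $(\alpha+b\beta,\tau)$ for almost every $b$. Also $\int\pi_k\,dF\ge\eta$. Lemma 4 shows that each $\theta_k$ occurs in $\theta'$, so $\delta_i\to0$. After relabeling and passing to a subsequence, $(\theta^i-\theta'^i)/\delta_i\to\dot\theta\ne0$.

For the rest of part (a), let $v$ and $V$ have rows $0,\dots,4K-2$. Define the smooth matrix
$$\Pi=\det(V^\top V)\,\mathrm{Id}-V\operatorname{adj}(V^\top V)V^\top.$$
It satisfies $\Pi V=0$. By Lemma 4, $V(b;\theta)$ has full rank for almost every $b$, and then the kernel of $\Pi$ is its column space.

Test the difference in (13) against the entries of $g(b)\Pi(b;\theta'^i)$. This annihilates $M(\cdot;\theta'^i,\nu'^i)$ and gives
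$$\sum_k\int g(b)\,\Pi(b;\theta'^i)\{v(b;\theta^i_k)-v(b;\theta'^i_k)\}\,\nu^i_k(db)=o(\delta_i).$$
Divide by $\delta_i$ and pass to the limit. For almost every $b$, the vector $\sum_k\pi_k(b)\dot v_k(b)$ lies in the column space of $V(b;\theta)$. The entries of $\dot v_k$ are
$$\{j(\dot\alpha_k+b\dot\beta_k)+j^2\dot\tau_k/2\}\,v_j(b;\theta_k).$$
Lemma 4 now gives $\pi_k(b)(\dot\alpha_k+b\dot\beta_k,\dot\tau_k)=0$ almost everywhere. Since $F$ is absolutely continuous and $\int\pi_k\,dF>0$, we get $\dot\theta=0$, a contradiction.

(b) Let $T_0$ be the population version of $T_\emptyset$. By (a), the true parameter belongs to the set of minimization with probability tending to one. Thus $\check\theta$ is consistent, and Lemma 1 gives $T_0(\check\theta)=O_P(R_{K-1}(n))$.

For large $n$ and $\theta'$ near $\theta$, we have $T_0(\theta')\ge c\operatorname{dist}(\theta,\theta')$. Otherwise (9) would give, along a subsequence, a direction $\dot\theta\neq0$ with $\int g\sum_k\pi_k\dot\Delta_k\,dF=0$ for all $g\in\mathcal G$. This is the excluded identity (5). ∎

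**Proof of Theorem 3.** Choose distinct unit vectors $u_1,\dots,u_M$, with $M\ge2$, so that every direction is within angle $\omega/2$ of one of them. Let $\varepsilon_1\le1/2$, put $\varepsilon=c_\omega\varepsilon_1$, and use blocks of side $H$ as in Section 3. For a block $U$ with center $o$, let $U_{il}$ be the block containing $o+(l/K)\varepsilon_1\ell u_i$, for $i\le M$ and $l\le K$.

If $c_\omega$ is small enough in terms of $\omega,d,K$, two properties hold. The blocks $U$ and $U_{il}$ are at mutual distance at least $\varepsilon\ell$. Also, every cone of length $\ell$ and half-angle $\omega$ with vertex in $U$ contains $U_{i1},\dots,U_{iK}$ for some $i$.

Write $\bar\lambda_k=v_1(\cdot;\theta_k)$ and $\bar\lambda'_k=v_1(\cdot;\theta'_k)$. Define
$$S_{U,k}(\theta')=\Big\{\frac{Y(U)}{H^d}-\bar\lambda'_k(B(U))\Big\}\prod_{l\ne k}\prod_{i\le M}\Big\{\frac{Y(U_{il})}{H^d}-\bar\lambda'_l(B(U_{il}))\Big\}.$$
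The factors are independent by (4). Take $\theta'=\theta$. If $U\subset D_k$ up to a null set, the first factor has mean zero. Otherwise $U$ meets some class $l\ne k$ in positive measure. The cone condition then puts some $U_{il}$ inside $D_l$, and that factor has mean zero. Hence $\mathbb ES_{U,k}(\theta)=0$ exactly, for any labeling of the classes.

Let $\mathbf b$ collect the covariates on all these blocks. The estimator minimizes
$$T^*(\theta')=\max_k\sup_{g\in\mathcal G}\big|\operatorname*{avg}_Ug(\mathbf b)S_{U,k}(\theta')\big|$$
within distance $1/\log n$ of $\tilde\theta$. Let $T_0^*$ be the same criterion with $S_{U,k}$ replaced by its mean. There are of order $n$ summands. They have bounded second moments, and each depends on boundedly many others. Expanding the product and using the Fourier argument of Lemma 1 gives $\mathbb E\sup_\Theta|T^*-T_0^*|\le Cn^{-1/2}$.

Let $\theta'$ be near $\theta$, with the true classes labeled to match. Let $\delta>0$ be the largest error in $(\alpha_k+\tau_k/2,\beta_k)$, attained at class $k$. Sample $U$ uniformly, and then uniform points $s\in U$ and $t_{il}\in U_{il}$. Put
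$$\Gamma(\theta')=(\bar\lambda_{z(s)}-\bar\lambda'_k)(B(s))\prod_{l\ne k}\prod_i(\bar\lambda_{z(t_{il})}-\bar\lambda'_l)(B(t_{il})),$$
$$g=\delta^{-1}(\bar\lambda_k-\bar\lambda'_k)(B(s))\prod_{l\ne k}\prod_i(\bar\lambda_k-\bar\lambda_l)(B(t_{il})).$$
Exact unbiasedness gives $CT_0^*(\theta')\ge\mathsf E[g\{\Gamma(\theta')-\Gamma(\theta)\}]$.

The integrand is always $O(\delta)$. If all the points have a common label other than $k$, it is $O(\delta^2)$, because $M\ge2$. If they all have label $k$, it is $\delta g^2+O(\delta^2)$. By (7), the labels disagree with probability $O(\varepsilon_1^\gamma)$. Lemma 2 gives $\mathsf E[\mathbf 1\{z(s)=k\}g^2]\ge c$, as in the proof of Theorem 1(a). Therefore
$$T_0^*(\theta')\ge\delta\,(c-C\varepsilon_1^\gamma-C\delta),$$
with constants independent of $\varepsilon_1$.

Take $\varepsilon_1$ small. By Theorem 2(a), $\tilde\theta$ is within $1/\log n$ of $\theta$ with probability tending to one uniformly. On that event the error of the minimizer is at most $C\sup_\Theta|T^*-T^*_0|$. ∎

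**Proof of Theorem 4.** *Upper bound in (a).* Let $s,s_1,s_2$ be independent uniform points in a uniformly chosen cell. Put $\kappa_h=\mathsf Ee^{r(s_1-s_2)}$ and $a_h=\alpha+\tau/2+\log\kappa_h$. Since $|\log\kappa_h|\le\tau$, the point $(a_h,\beta)$ lies in a fixed ball. The gradient of (6) at this point has mean
$$\mathsf E\Big[v_1(B;\theta_1)^2e^{r(s_1-s_2)}\{\mathbf 1_{D_1}(s_1)\mathbf 1_{D_1}(s_2)-\mathbf 1_{D_1}(s)\}\,(1,B)\Big].$$
This is $O((h/\ell)^\gamma)$ by (7). The variance is $O((nh^d)^{-1})$ by Lemma 1(i), so the gradient has expected norm $O(R)$.

On the ball, the negative Hessian dominates $c\operatorname{avg}_Qy_1(1,B)^\top(1,B)$. Lemma 2, applied to affine functions with unit coefficient vector, shows that the mean of this matrix is uniformly positive definite. Its entries have variance $O(1/n)$. Hence (6) is uniformly strongly concave except with probability $O(1/n)$. On that event the estimation error is at most a constant times the norm of the gradient, which proves the bound.

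*Upper bound in (b).* The parameter set is of type G, with $\theta_2=(\log\lambda_{\rm sw},0,0)$ fixed. Thus $\Delta_2\equiv0$, and the maximum in Lemma 3(iii) is attained at $k=1$. Let $\delta=\operatorname{dist}(\theta,\theta')$, which is comparable to $|\theta_1-\theta_1'|$, and test with $\phi=\Delta_1/\delta$. By Lemma 2, the population version of $T_\emptyset$ is at least
$$c\,\delta\,\mathsf E[\mathbf 1_{D_1}(s)\phi(B(s))^2]\ge c'\delta.$$
Lemma 1 with $I=\emptyset$ and $j\le2$ completes the argument as in Theorem 1(a).

*Lower bounds.* Add $\delta=c_1R$ to one coordinate of $\beta$. This multiplies the forest intensity in each pixel by some $\rho$ with $|\log\rho|\le\delta$. Assign cells independently to the forest, with probability $q=1-C_0\delta$ under the first hypothesis and $q'$ under the second. In both cases below, $q'\le1$ for large $C_0$, and $1-q'=O(\delta)$. Only the second term of (11) is present, so the partition is admissible with probability at least $7/8$ for small $c_1$. As in Theorem 1(b), it suffices to make the total variation distance at most $1/2$.

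For (b), take $\tau=0$, let $\lambda_1$ be the forest intensity, and define $q'$ by
$$q'(\rho\lambda_1-\lambda_{\rm sw})=q(\lambda_1-\lambda_{\rm sw}).$$
In Lemma 5, applied to a cell, the first term vanishes and the others sum to $O(\delta^2h^{2d})$. The total Kullback–Leibler divergence is $O(n\delta^2h^d)=O(c_1^2)$.

For (a), take $q'=q/\rho$ and condition on $X_1$. Put $\Lambda_Q=\int_Qe^{\alpha+B\beta+X_1}$. Given the count in $Q$, the locations have the same law under both hypotheses. The probabilities of a count $m\ge1$ have ratio
$$\rho^{m-1}e^{-(\rho-1)\Lambda_Q}.$$
Suppose that $\Lambda_Q\le1$. The ratio is $1+O(\delta\Lambda_Q)$ for $m=1$, and $1+O(2^m\delta)$ for $m\ge2$. The probabilities of a zero count therefore differ by $O(\delta\Lambda_Q^2)$, and they are bounded below. So the $\chi^2$-divergence in the cell is $O(\delta^2\Lambda_Q^2)$.

Averaging over $X_1$ bounds the total variation distance by
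$$C(n\delta^2h^d)^{1/2}+\sum_Q\mathbb P(\Lambda_Q>1)\le Cc_1+C_m\,nh^{d(m-1)}$$
for every integer $m\ge1$. Since $h\le Cn^{-1/(2\gamma+d)}$, the last term tends to zero when $m$ is large. Taking $c_1$ small completes the proof. ∎
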